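# Memoryless Modified Symmetric Rank-One Method: Sharp Worst-Case Rate under Uniform Convexity and a Polynomial Rate for Smooth Convex Functions with Bounded Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract: Problem statement:** The scaled Memoryless Modified Symmetric Rank-One (MMSR1) method with Wolfe steps is known to converge R-linearly on uniformly convex functions, with an unspecified factor. This study asks how that factor depends on the condition number $\kappa$ and whether uniform convexity is needed for convergence. **Approach:** The algorithm is left unchanged. We relate each search angle to the curvature measured in the preceding step and estimate many iterations together. Slow runs are built by convex interpolation. **Results:** For uniformly convex functions with Lipschitz gradient, the error in the function value decreases R-linearly with factor $1-\delta_1(1-\delta_2)\kappa^{-3/2}$, where $\delta_1,\delta_2$ are the Wolfe constants. In the worst case over functions and Wolfe steps, the exponent $3/2$ cannot be reduced in any dimension $n\ge4$. For convex functions with Lipschitz gradient and a bounded level set, the error is $O(k^{-1/5})$. **Conclusion/Recommendations:** For $n\ge 4$ the worst-case factor under uniform convexity is $1-\Theta(\kappa^{-3/2})$. Discarding negative corrections in the modified quasi-Newton equation gives the better guarantee $1-\delta_1(1-\delta_2)/\kappa$.

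**Key words:** Unconstrained optimization, symmetric rank-one update, memoryless method, modified quasi-Newton equation, worst-case rate

## INTRODUCTION

This study concerns the problem:

$$\min_{x\in\mathbb R^n} f(x)\tag{1}$$

where $f$ is continuously differentiable. A Quasi-Newton (QN) method moves from $x_k$ along $p_k=-H_kg_k$, where $g_k=\nabla f(x_k)$ and $H_k$ approximates the inverse Hessian. Throughout:

$$f_k=f(x_k),\qquad s_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k$$

A memoryless method builds $H_{k+1}$ from a multiple of the identity and the last step alone, so it stores no matrix.

Modarres, Hassan and Leong [7] combined the Symmetric Rank-One (SR1) update, the scaling of Wolkowicz [13] and the modified QN equation of Wei *et al.* [12] into the MMSR1 algorithm. Their main result assumes $\mu I\preceq\nabla^2f\preceq LI$, $\mu>0$, on a convex set containing the initial level set. It gives global convergence and $f_k-f^*\le t^k(f_0-f^*)$ for some $t<1$, where $f^*$ is the minimum value. Bounding each search angle separately, as they do, leads to $1-t$ of order $\kappa^{-2}$, where $\kappa=L/\mu$.

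Leong and Hassan [6] studied the scaled memoryless SR1 method with the ordinary QN equation. Nakayama *et al.* [8] obtained a different memoryless SR1 method with sufficient descent and global convergence. Explicit rates have been found for other methods. Das Gupta *et al.* [2] treated two conjugate gradient methods with exact line search. For full-matrix BFGS with Wolfe steps and initial Hessian approximation $LI$, Jin *et al.* [4] proved a factor $1-c/\kappa$, and Ding *et al.* [3] proved an $O(1/k)$ rate on smooth convex functions with bounded level sets. These BFGS results rest on a matrix potential carried from step to step and on the ordinary QN equation, and they do not cover MMSR1.

We prove three results for MMSR1, all for functions with Lipschitz gradient:

- Convexity and a bounded level set suffice for $f_k\to f^*$, at the dimension-free rate $O(k^{-1/5})$ (Theorem 1)
- Under uniform convexity one may take $t=1-\delta_1(1-\delta_2)\kappa^{-3/2}$ (Theorem 2). The same order holds under the hypotheses of [7] (Corollary 1)
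- For every pair of Wolfe constants and every $n\ge4$, the order $\kappa^{-3/2}$ is sharp in the worst case, even for $C^\infty$ functions and strong Wolfe steps (Theorem 3)

## MATERIALS AND METHODS

**Modified QN equation:** The equation of [12] is $H_{k+1}\tilde y_k=s_k$, where:

$$\tilde y_k=y_k+\frac{\phi_k}{\|s_k\|^2}s_k,\qquad \phi_k=2(f_k-f_{k+1})+(g_k+g_{k+1})^Ts_k\tag{2}$$

Put $D(z,x)=f(z)-f(x)-\nabla f(x)^T(z-x)$, $D_k=D(x_k,x_{k+1})$ and:

$$\ell_k=\|s_k\|,\quad e_k=\frac{p_k}{\|p_k\|},\quad \gamma_k=-\frac{g_k^Te_k}{\|g_k\|},\quad a_k=\frac{s_k^Ty_k}{\ell_k^2},\quad \tilde a_k=\frac{2D_k}{\ell_k^2}$$

Let $y_k^\perp$ be the component of $y_k$ orthogonal to $s_k$. Since $s_k^T\tilde y_k=2D_k$, we have:

$$\tilde y_k=\tilde a_ks_k+y_k^\perp\tag{3}$$

**Scaling factor:** For $s=s_k$ and $\tilde y=\tilde y_k$ with $s^T\tilde y>0$, the update of [7] is:

$$H_{k+1}=\lambda I+\frac{(s-\lambda\tilde y)(s-\lambda\tilde y)^T}{\tilde y^T(s-\lambda\tilde y)},\qquad \lambda=\frac{s^Ts}{s^T\tilde y}-\left(\frac{(s^Ts)^2}{(s^T\tilde y)^2}-\frac{s^Ts}{\tilde y^T\tilde y}\right)^{1/2}\tag{4}$$

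Let $\theta_k$ be the angle between $s$ and $\tilde y$. If $\theta_k=0$, then $s=\lambda\tilde y$ and the rank-one term is omitted. The eigenvalues of (4) are known [7,13]. We need the following geometric form.

**Lemma 1:** For $0<\theta_k<\pi/2$, write $\tilde y/\|\tilde y\|=\cos\theta_k\,e_k+\sin\theta_k\,w$, where $w\perp e_k$ is a unit vector. Put $\psi=\pi/4-\theta_k/2$, $t=\tan\psi$ and $u=\cos\psi\,e_k-\sin\psi\,w$. Then:

$$H_{k+1}=\frac{\|s\|}{\|\tilde y\|}\left(tI+(t^{-1}-t)uu^T\right)\tag{5}$$

Moreover, whenever $0\le\theta_k<\pi/2$ and $g_{k+1}\ne0$:

$$\gamma_{k+1}\ge\cos\theta_k,\qquad \min_\pm\|e_{k+1}\pm e_k\|\le3\gamma_{k+1}\tag{6}$$

**Proof:** If $\theta_k=0$, then $\gamma_{k+1}=1$ and (6) is clear. Otherwise assume, by homogeneity, that $\|s\|=\|\tilde y\|=1$. Then $\lambda=(1-\sin\theta_k)/\cos\theta_k=t$, $s-t\tilde y=(\cos2\psi/\cos\psi)u$ and $\tilde y^Tu=\sin\psi$. This gives (5).

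Write $H=H_{k+1}$ and $g=g_{k+1}$. By (5), $H^2+I=2H/\cos\theta_k$. Hence $g^THg\ge\cos\theta_k\|g\|\|Hg\|$, which is the first inequality.

With $P=I-uu^T$ we have $\|PHg\|\le t\|g\|\le g^THg/\|g\|$, so $\|Pe_{k+1}\|\le\gamma_{k+1}$. Also $\|Pe_k\|=\sin\psi\le\cos\theta_k\le\gamma_{k+1}$. Each of $e_k,e_{k+1}$ is therefore within $\sqrt2\gamma_{k+1}$ of $u$ or $-u$. ∎

**Description of algorithm:** Fix $0<\delta_1<\delta_2<1$ with $\delta_1<1/2$, and put $\omega=\delta_1(1-\delta_2)<1/4$.

**MMSR1 algorithm [7]:**

- Choose $x_0$ and set $H_0=I$, $k=0$, so that $\gamma_0=1$
- Stop if $g_k=0$. Otherwise set $p_k=-H_kg_k$
- Take $x_{k+1}=x_k+\beta_kp_k$, with any $\beta_k>0$ satisfying the Wolfe conditions:

$$f_{k+1}\le f_k+\delta_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\delta_2g_k^Ts_k\tag{7}$$

- Define $H_{k+1}$ by (2) and (4), increase $k$ and return to the stopping test

The strong Wolfe conditions also require $|g_{k+1}^Ts_k|\le\delta_2|g_k^Ts_k|$. Rescaling $x$ and $f$ by positive constants maps runs to runs.

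## RESULTS

**Convergence result:** Write $\Delta_k=f_k-f^*$. The upper bounds below are trivial at an index where the algorithm stops, so we consider only indices with $g_k\neq0$.

**Assumptions:**

- (i) $f$ is convex on $\mathbb R^n$, its gradient is $L$-Lipschitz, and $\Omega=\{x:f(x)\le f_0\}$ has finite diameter $R$
- (ii) $f-\frac\mu2\|\cdot\|^2$ is convex for some $\mu>0$, and $\kappa=L/\mu$

Assumption (i) implies the standard inequalities [9, Theorem 2.1.5]:

$$\frac1{2L}\|\nabla f(z)-\nabla f(x)\|^2\le D(z,x)\le\frac L2\|z-x\|^2\tag{8}$$

**Lemma 2:** Under (i) the algorithm is well defined and:

$$a_k\ell_k\ge(1-\delta_2)\gamma_k\|g_k\|,\qquad \Delta_k-\Delta_{k+1}\ge\frac{\omega\gamma_k^2\|g_k\|^2}{a_k}\tag{9}$$

$$a_k^2\le L\tilde a_k,\qquad \tilde a_k\le2L\gamma_{k+1}^2\tag{10}$$

**Proof:** Wolfe steps exist along descent directions because $f$ is bounded below. The second condition in (7) gives the first inequality in (9), and the first condition then gives the other.

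In particular $y_k\ne0$. By (8), $\|y_k\|^2\le L\tilde a_k\ell_k^2$ and $\tilde a_k\le L$. So $\tilde a_k>0$, the matrix $H_{k+1}$ is positive definite, and $a_k^2\le L\tilde a_k$. Finally, (3) gives $\|\tilde y_k\|^2\le2L\tilde a_k\ell_k^2$, and thus $\gamma_{k+1}^2\ge\cos^2\theta_k\ge\tilde a_k/(2L)$. ∎

Without (ii), the ratio $\tilde a_k/a_k$ need not be bounded away from zero. We instead use the fact that, while the $\gamma_k$ are small, the iterates stay near a line.

**Theorem 1:** Under Assumption (i), every run of MMSR1 satisfies:

$$f_k-f^*\le C\,LR^2k^{-1/5}\qquad(k\ge1)$$

where $C$ depends only on $\delta_1,\delta_2$. In particular, $g_k\to0$ and every cluster point is a minimizer.

**Proof:** Fix $K\ge1$ with $\Delta_K>0$. Rescale so that $L=1$ and $\Delta_K=R$. Then $R$ equals the scale-invariant quantity $LR^2/\Delta_K\ge2$, and we must show $K=O(R^5)$.

Convexity gives $\|g_k\|\ge\Delta_k/R\ge1$ for $k\le K$. Put $\sigma=1-\delta_2$ and $h_k=y_k^Te_k=a_k\ell_k$. By Lemma 2, for $k<K$:

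$$\sigma\gamma_k\le h_k\le\sqrt{2D_k}\le\sqrt2\,\gamma_{k+1}\ell_k\tag{11}$$

Using $\gamma_0=1\ge\gamma_K$, then (9) and $a_k\le\sqrt2\gamma_{k+1}$, we obtain:

$$\sum_{k=1}^K\gamma_k\le\sum_{k<K}(2\gamma_k-\gamma_{k+1})\le\sum_{k<K}\frac{\gamma_k^2}{\gamma_{k+1}}\le\frac{\sqrt2R^2}{\omega}\sum_{k<K}\frac{\Delta_k-\Delta_{k+1}}{\Delta_k^2}\le\frac{\sqrt2R}{\omega}\tag{12}$$

*Step 1: The explored segment.* Let $r_0=\sigma/30$ and $\eta=r_0^3/2$. Call an index interval $[i,j]\subseteq[0,K]$ a block if $\sum_{k=i+1}^j\gamma_k\le\eta R^{-3}$.

On a block define segments $I_k$ with $x_k\in I_k\subset x_k+\mathbb Re_k$ as follows. Set $I_i=\{x_i\}$ and $J_k=I_k\cup[x_k,x_{k+1}]$. Let $I_{k+1}$ be the image of $J_k$ under the rotation $x_{k+1}+re_k\mapsto x_{k+1}\pm re_{k+1}$. By (6), the sign can be chosen so that each point moves by at most $3\gamma_{k+1}|r|$.

The lengths $|I_k|$ are nondecreasing and all steps lie in $\Omega$. So $I_j$ lies within $3\eta|I_j|$ of $\Omega$. This gives $|I_j|\le R+6\eta|I_j|$, and hence $|I_j|\le2R$.

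By (8) and (11), $\|\nabla f-g_{k+1}\|\le\sqrt{2D_k}\le\sqrt2R\gamma_{k+1}$ on $[x_k,x_{k+1}]$. The rotation changes gradients by at most $6R\gamma_{k+1}$. Adding these increments over the block yields:

$$\|\nabla f-g_{k+1}\|\le8\eta\quad\text{on }J_k\cup I_{k+1}\qquad(i\le k<j)\tag{13}$$

*Step 2: A growth bound on the segment.* For either sign, let $\Phi(r)=D(x_k\pm re_k,x_k)$, defined for those $r\ge0$ with $x_k\pm re_k\in I_k$. We claim that on this domain:

$$\Phi(r')-2\Phi(r)\le\tfrac12\sigma\gamma_k(r+r_0)\qquad(0\le r\le r'\le r+r_0)\tag{14}$$

This is trivial for $k=i$. Assume it for some $k<j$, and write $h=h_k$, $\ell=\ell_k$, $\gamma=\gamma_{k+1}$. By (11), the right side of (14) is at most $\frac12h(r+r_0)$. For every real $r$:

$$D(x_k+re_k,x_{k+1})=D(x_k+re_k,x_k)+D_k-hr\tag{15}$$

Call step $k$ *retracing* if $x_k+r_0e_k\in I_k$. In that case $\Phi(r_0)\le hr_0/2$, so (15) gives $D_k\ge hr_0/2$. Since $D_k\le\gamma^2R^2\le\eta\gamma/R$, we get:

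$$h\le r_0^2\gamma/R\quad\text{for a retracing step}\tag{16}$$

Now let $\Psi(r)=D(x_{k+1}\pm re_k,x_{k+1})$, defined on $J_k$. We show that $\Psi(r')-2\Psi(r)\le5r_0\gamma(r+r_0)$ for $0\le r\le r'\le r+r_0$.

For the minus sign, $0\le\Psi\le D_k$ on $[0,\ell]$, and $\Psi(\ell+r)=\Phi(r)+D_k+hr$. By (14), the difference $\Psi(r')-2\Psi(r)$ is at most:

- $D_k$ if $r'\le\ell$
- $D_k+\frac32hr_0$ if $r\le\ell<r'$
- $\frac32hr_0$ if $\ell<r$

In the last two cases $\ell\le r+r_0$, so $h\le\sqrt2\gamma(r+r_0)$. Together with $D_k\le\eta\gamma$, this gives the required bound.

For the plus sign there is nothing to prove unless $I_k$ extends beyond $x_{k+1}$. Then $\Psi(r)=\Phi(\ell+r)+D_k-h(\ell+r)$, and (14) gives:

$$\Psi(r')-2\Psi(r)\le\tfrac32h(\ell+r+r_0)\le\tfrac32h(1+\ell/r_0)(r+r_0)$$

If $\ell\le r_0$, the bound follows from $h\le\sqrt2\gamma r_0$. If $\ell>r_0$, the step is retracing and the bound follows from (16) and $\ell\le R$.

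By convexity and (13), the rotation changes $\Psi(r)$ by at most $24\eta\gamma r$. Since $5r_0+72\eta\le\sigma/2$, inequality (14) holds for $k+1$.

*Step 3: Counting.* A retracing step has $\ln(\gamma_{k+1}/\gamma_k)\ge1$, by (11) and (16). For every step, inside a block or not, (11) gives $\gamma_k/\gamma_{k+1}\le(\sqrt2/30)\ell_k/r_0$. Since $\ln x\le x-1$, it follows that:

$$1\le\ln(\gamma_{k+1}/\gamma_k)+(\ell_k-r_0)/r_0$$

A step in a block that is not retracing has $\ell_k-r_0\le|I_{k+1}|-|I_k|$. Summing over the block, we find:

$$j-i\le\ln(\gamma_j/\gamma_i)+2R/r_0\tag{17}$$

The preceding inequality shows that (17) also holds for any single step.

Split $[0,K]$ from the left into maximal blocks, separated by single steps. A maximal block and the following step use more than $\eta R^{-3}$ of the sum (12). So there are at most $1+2\sqrt2R^4/(\omega\eta)$ pieces. Adding (17) over them and using $\gamma_K\le\gamma_0$ gives $K=O(R^5)$. The last assertions follow from (8) and continuity. ∎

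The next proof uses geometric means, as in the BFGS analyses of Powell [10] and Jin *et al.* [4]. A loss of $\sqrt\kappa$ in comparing function values with slopes also occurs in [5].

**Theorem 2:** Under Assumptions (i) and (ii), every run of MMSR1 satisfies:

$$\frac\mu2\|x_k-x^*\|^2\le f_k-f^*\le\left(1-\omega\kappa^{-3/2}\right)^k(f_0-f^*)\tag{18}$$

where $x^*$ is the minimizer.

**Proof:** Assumption (ii) gives the left inequality, as well as $\tilde a_k\ge\mu$ and $\|g_k\|^2\ge2\mu\Delta_k$. By (10):

$$a_k\le\sqrt{L\tilde a_k}\le\sqrt\kappa\,\tilde a_k\le2L\sqrt\kappa\,\gamma_{k+1}^2\tag{19}$$

Substituting in (9):

$$0\le\frac{\Delta_{k+1}}{\Delta_k}\le1-\omega\kappa^{-3/2}\frac{\gamma_k^2}{\gamma_{k+1}^2}$$

The ratios $\gamma_k^2/\gamma_{k+1}^2$, $0\le k<K$, have product $\gamma_K^{-2}\ge1$, so their mean is at least 1. The arithmetic-geometric mean inequality, applied to the numbers $\Delta_{k+1}/\Delta_k$, now gives (18) at index $K$. ∎

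In [7] the Hessian is bounded only on a convex set, where (8) is not automatically available. This does not affect the order of the rate.

**Corollary 1:** Let $f\in C^2(\mathbb R^n)$ satisfy $\mu I\preceq\nabla^2f\preceq LI$, $\mu>0$, on a convex set containing $\Omega$. Then every run satisfies $\Delta_k\le5\exp(-\omega\kappa^{-3/2}k)\Delta_0$.

**Proof:** The set $\Omega$ is convex and compact, and both (9) and $\|g_k\|^2\ge2\mu\Delta_k$ still hold. Let $\xi(\tau)=e_k^T\nabla^2f(x_k+\tau s_k)e_k\in[\mu,L]$. Then $a_k=\int_0^1\xi\,d\tau$ and $\tilde a_k=2\int_0^1\tau\xi\,d\tau$ lie in $[\mu,L]$. Also $\tilde a_k\ge2L\int_0^{a_k/L}\tau\,d\tau=a_k^2/L$.

Averaging the Hessian along the step gives $\|y_k\|^2\le La_k\ell_k^2$. Therefore, by (3) and (6):

$$a_k/\gamma_{k+1}^2\le a_k+La_k^2/\tilde a_k^2\le2L\kappa$$

With this in place of (19), the proof of Theorem 2 gives $\Delta_k\le\exp(-\omega\kappa^{-2}k)\Delta_0$. Hence $f_0-f_k\ge\kappa^{-1/2}\Delta_k$ for $k\ge k_1=\lceil\kappa^{3/2}/\omega\rceil$. We claim that for these $k$:

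$$\gamma_{k+1}^2\|g_{k+1}\|^2\ge\kappa^{-3/2}a_k\Delta_{k+1}$$

If $\|g_{k+1}\|^2\ge2L(f_0-f_k)$, the claim follows from $\gamma_{k+1}^2\ge a_k/(2L\kappa)$.

Otherwise consider $z_\tau=x_k+\tau y_k/L$ for $0\le\tau\le1$. As long as this path stays in $\Omega$:

$$f(z_\tau)\le f_k+\frac{\|g_k+\tau y_k\|^2-\|g_k\|^2}{2L}\le f_k+\frac{\|g_{k+1}\|^2}{2L}<f_0$$

By continuity $z_1\in\Omega$, so $0\le D(z_1,x_{k+1})\le D_k-\|y_k\|^2/(2L)$. This is the inequality used in Lemma 2. Thus (19) holds, and the claim follows again.

By (9), $\Delta_{k+2}/\Delta_{k+1}\le\exp(-\omega\kappa^{-3/2}a_k/a_{k+1})$ for $k\ge k_1$. Since $x\ge1+\ln x$, we have $\sum_{k=k_1}^{K-2}a_k/a_{k+1}\ge K-1-k_1-\ln\kappa$. Finally, $\omega\kappa^{-3/2}(1+k_1+\ln\kappa)\le1+2\omega<\ln5$. ∎

**Worst-case result:** We now show that the exponent in (18) cannot be improved.

**Theorem 3:** There are constants $C,\kappa_0$, depending only on $\delta_1,\delta_2$, with the following property. Let $\kappa=L/\mu\ge\kappa_0$. There is $c_\kappa>0$ such that, for every $K$, some $f\in C^\infty(\mathbb R^4)$ with $\mu I\preceq\nabla^2f\preceq LI$ admits a run of MMSR1 with strong Wolfe steps and:

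$$f_k-f^*\ge c_\kappa\left(1-C\kappa^{-3/2}\right)^k(f_0-f^*)>0\qquad(0\le k\le K)$$

We prescribe triples $(x_i,g_i,f_i)$ and then find a function through them. Write $D_{ij}=f_i-f_j-g_j^T(x_i-x_j)$.

**Lemma 3:** Let $L\ge2\mu>0$. Suppose finitely many triples satisfy $D_{ij}>\mu\|x_i-x_j\|^2+\|g_i-g_j\|^2/L$ for all $i\ne j$. Then some $f\in C^\infty$ with $\mu I\preceq\nabla^2f\preceq LI$ has $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i$.

**Proof:** By Taylor *et al.* [11, Theorem 4], a $\mu$-strongly convex interpolant with $L$-Lipschitz gradient exists if and only if, for all $i,j$:

$$D_{ij}\ge\frac{\|g_i-g_j\|^2/L+\mu\|x_i-x_j\|^2-2(\mu/L)(g_i-g_j)^T(x_i-x_j)}{2(1-\mu/L)}$$

Our hypothesis implies this, because $(g_i-g_j)^T(x_i-x_j)=D_{ij}+D_{ji}\ge0$.

Keep the $x_i$ fixed and place the data vector $(g_i,f_i)_i$ in the interior of a small simplex whose vertices also satisfy the hypothesis. Interpolate each vertex and mollify, which preserves $\mu$ and $L$. For a small mollification radius, the data of the mollified functions still contain the given vector in their convex hull. Take the corresponding convex combination of these functions. ∎

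**Proof of Theorem 3:** We generate the data by powers of a fixed matrix, a device familiar from counterexamples such as that of Dai [1]. The constants $c,C$, and those implied by $O$ and $\asymp$, depend only on $\delta_1,\delta_2$.

*Step 1: The orbit.* Identify $\mathbb R^4$ with $\mathbb C^2$, keeping $x^Ty$ for the real inner product. Choose $b_0>0$ with $b_0\ne1/2$ and $\delta_1<b_0/(1+b_0)<\delta_2$. Let $\vartheta\in(0,1)$ be a small constant, fixed below. Put $\nu=\vartheta\sqrt{b_0}$ and:

$$G=(1,\nu),\qquad N=(1,0),\qquad E=(\mathrm i,0)$$

The parameters are a large $m$ and a small $\epsilon>0$. Limits and $o(1)$ terms refer to $(1/m,\,m^2\epsilon)\to(0,0)$. The unknowns are $\alpha,b\in\mathbb R$ and $V,W\in\mathbb C^2$. Define:

$$A=\operatorname{diag}(\epsilon,m^2\epsilon^2),\quad \rho=\exp(-bm^2\epsilon^3/\nu^2),\quad \Lambda^\tau=\rho^\tau\operatorname{diag}\left(\exp(\mathrm i\tau\epsilon),\exp(\mathrm i\tau m\epsilon^2)\right)$$

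With upper signs for even $k\ge0$ and lower signs for odd $k$, set:

$$x_k=\Lambda^k(A^{-1}G\mp\epsilon V),\qquad g_k=\Lambda^k(\Lambda^{-1/2}G\mp\epsilon W)\tag{20}$$

Let $q_k=s_k-(1\pm\vartheta)y_k$. Let $\psi_k$ be the angle between $s_k$ and $q_k$, and $t_k=\tan\psi_k$. We require:

$$s_{k+1}=\big(1+\epsilon(1\pm\vartheta)\big)\big(q_k-\epsilon(1\pm\alpha)g_{k+1}\big)\tag{21}$$

$$-\epsilon(1\pm\alpha)\,g_{k+1}^Tq_k=\|q_k\|^2\,t_k^2/(1-t_k^2)\tag{22}$$

Shifting $k$ by 2 multiplies all vectors by $\Lambda^2$, a multiple of an orthogonal matrix. It therefore suffices to solve (21) and (22) for $k=0,1$. These are ten real equations in ten real unknowns.

Put $S=(\Lambda-I)A^{-1}G$. Then $S\to E$ and $(\Lambda-I)/\epsilon\to\operatorname{diag}(\mathrm i,0)$. From (20):

$$\begin{aligned}
\Lambda^{-k}s_k&=S\pm\epsilon(\Lambda+I)V\to E\\
\Lambda^{-k}g_{k+1}&=\Lambda^{1/2}G\pm\epsilon\Lambda W\to G\\
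\Lambda^{-k}y_k/\epsilon&=(\Lambda^{1/2}-\Lambda^{-1/2})G/\epsilon\pm(\Lambda+I)W\to E\pm2W\\
\Lambda^{-k}(s_{k+1}-s_k)/\epsilon&=(\Lambda-I)S/\epsilon\mp(\Lambda+I)^2V\to-N\mp4V
\end{aligned}$$

Furthermore:

$$\frac{(\Lambda^{1/2}G)^TS}{\epsilon}=\frac{\rho^{1/2}(\rho-1)}{\epsilon}\left(\frac{\cos(\epsilon/2)}{\epsilon}+\frac{\nu^2\cos(m\epsilon^2/2)}{m^2\epsilon^2}\right)\to-b$$

Hence $-g_{k+1}^Ts_k/(\epsilon\rho^{2k})\to b_\pm:=b\mp2G^TV\mp W^TE$. Also $t_k^2=(1\pm\vartheta)^2\|y_k^\perp\|^2\|s_k\|^2/(s_k^Tq_k)^2$.

The scaled quantities above, and $t_k^2/\epsilon^2$, extend analytically in $(V,W,\alpha,b,1/m,m^2\epsilon)$ to $(1/m,m^2\epsilon)=(0,0)$. Indeed, $\epsilon$ and $m\epsilon$ are monomials in the last two variables, and $(\exp\zeta-1)/\zeta$ is entire.

Subtract $s_k$ from both sides of (21) and divide by $\epsilon$. The limit is:

$$N\pm4V=\pm2(1\pm\vartheta)W+(1\pm\alpha)G$$

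This is an invertible linear system for $(V,W)$, with solution $W=(0,-\sqrt{b_0}/2)$ and $V=W/2+\alpha G/4$. With these values, (22) divided by $\epsilon^2$ has the limit:

$$(1\pm\alpha)\big(b_\pm\mp(1\pm\vartheta)\vartheta b_0\big)=(1\pm\vartheta)^2b_0,\qquad b_\pm=b\pm\frac{\vartheta b_0}2\mp\frac{\alpha(1+\vartheta^2b_0)}2\tag{23}$$

At $\vartheta=0$, system (23) reads $(1\pm\alpha)(b\mp\alpha/2)=b_0$. It has the solution $(\alpha,b)=(0,b_0)$. The Jacobian there has rows $(\pm(b_0-\frac12),1)$ and is nonsingular.

By the implicit function theorem we can fix $\vartheta>0$ so that (23) has a nonsingular solution with $b>0$, $|\alpha|<1$ and $\delta_1<b_\pm/(1+b_\pm)<\delta_2$. The full limiting system is then nonsingular, since the Jacobian of (23) is the Schur complement of its invertible linear block. A second application of the implicit function theorem solves (21) and (22) exactly for all small $1/m$ and $m^2\epsilon$.

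The solutions tend to the limiting one. Uniformly in $k$, they satisfy:

$$\begin{gathered}
\|s_k\|\asymp\|g_k\|\asymp\rho^k,\quad \|y_k\|\asymp\|y_k^\perp\|\asymp\epsilon\rho^k,\quad \|s_{k+1}-s_k\|\le C\epsilon\rho^k,\quad \psi_k\asymp\epsilon\\
y_k^Ts_k=(1+o(1))\epsilon\rho^{2k},\qquad -g_{k+1}^Ts_k=(b_\pm+o(1))\epsilon\rho^{2k}
\end{gathered}\tag{24}$$

*Step 2: Function values.* Define:

$$D_k=\tfrac12\|s_k\|\|y_k^\perp\|\tan2\psi_k\asymp\epsilon^2\rho^{2k},\qquad f_k=\sum_{l\ge k}(D_l-g_{l+1}^Ts_l)>0$$

Then $D_{k,k+1}=D_k$, and (3) gives $\theta_k=\pi/2-2\psi_k$. So in Lemma 1, $t=t_k$ and $u=q_k/\|q_k\|$. By (5) and (22), $-H_{k+1}g_{k+1}$ is a positive multiple of $q_k-\epsilon(1\pm\alpha)g_{k+1}$. By (21), it is a positive multiple of $s_{k+1}$.

Both $(f_{k+1}-f_k)/g_k^Ts_k$ and $g_{k+1}^Ts_k/g_k^Ts_k$ tend to $b_\pm/(1+b_\pm)$, so the strong Wolfe conditions hold. Moreover:

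$$f_{k+1}\ge f_{k+2}=\rho^4f_k\ge(1-Cm^2\epsilon^3)f_k\tag{25}$$

*Step 3: Interpolation inequalities.* We show that, for a large fixed $m$ and all small $\epsilon$, the points $x_i$ are distinct and:

$$\min\{D_{ij},D_{ji}\}\ge c\left(\epsilon^2\|x_i-x_j\|^2+\|g_i-g_j\|^2\right)\qquad(i<j)\tag{26}$$

By the shift symmetry we may take $i\in\{0,1\}$. Put $d=j-i$ and $z=x_j-x_i$.

First let $d\le c_0/\epsilon$, where $c_0$ is a small constant. Then $\rho^j=1-o(1)$, and (24) gives $y_k^Ts_l\ge y_k^Ts_k-C\epsilon^2d\ge\epsilon/2$ for $i\le k,l<j$. With all sums over this range:

$$D_{ij}=\sum_kD_k+\sum_{l<k}y_k^Ts_l,\qquad D_{ji}=\sum_{k\le l}y_k^Ts_l-\sum_kD_k$$

Both are at least $c\epsilon^2d^2$. Their sum is $(g_j-g_i)^Tz$, so $z\neq0$. Since $\|z\|\le Cd$ and $\|g_j-g_i\|\le C\epsilon d$, inequality (26) follows.

Now let $d>c_0/\epsilon$. Put $\zeta=|1-\rho^d\exp(\mathrm im\epsilon^2d)|$, so that $\zeta\ge1-\rho^d$. If $m\epsilon^2d\le1$, then $\zeta\ge\sin(m\epsilon^2d)\ge cm\epsilon$. Otherwise $\zeta\ge1-\exp(-bm\epsilon/\nu^2)\ge cm\epsilon$. The second coordinate of (20) gives $\|z\|\ge c\zeta/(m^2\epsilon^2)-C\epsilon$, where the last term is negligible. Thus:

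$$\|z\|\ge\frac{c}{m\epsilon},\qquad \|z\|\ge\frac{c(1-\rho^d)}{m^2\epsilon^2}\tag{27}$$

We compare the data with $Q(x)=\frac12x^TAx$. By (20), $\|g_k-Ax_k\|\le C\epsilon$. Put $\chi_k=f_k-Q(x_k)$. Since $\Lambda^{1/2}-\frac12(I+\Lambda)=O(\epsilon^2)$:

$$\chi_{k+1}-\chi_k=\left(g_{k+1}-\tfrac12A(x_k+x_{k+1})\right)^Ts_k-D_k=\rho^{2k}\left((-1)^k\epsilon W^TS+O(\epsilon^2)\right)$$

The alternating terms sum to $O(\epsilon)$. By $1-\rho\asymp m^2\epsilon^3$ and (27):

$$|\chi_j-\chi_i|\le C\epsilon+C\epsilon^2\frac{1-\rho^d}{1-\rho}\le C\epsilon\|z\|$$

It follows that $D_{ij},D_{ji}\ge Q(z)-C\epsilon\|z\|$. On the other hand, (27) gives $Q(z)\ge\frac12m^2\epsilon^2\|z\|^2\ge cm\epsilon\|z\|$.

None of these constants depends on $m$. We therefore fix $m$ so large that $D_{ij},D_{ji}\ge Q(z)/2$. Since $\|g_j-g_i\|^2\le2\|Az\|^2+C\epsilon^2\le CQ(z)$, this proves (26). Letting $j\to\infty$ extends (26) to the additional triple $(0,0,0)$.

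*Step 4: A steepest descent start.* The algorithm must begin along the negative gradient, so we place two steps before $x_0$.

Apply (4) to the pair $(s_0,-\epsilon g_0)$ and let $M$ be the inverse of the resulting matrix. By (24), the cosine of the angle of this pair is of order $\epsilon$. By (5), $c\epsilon^2I\preceq M\preceq CI$. Also $Ms_0=-\epsilon g_0$, and $M$ preserves the plane $\Pi=\operatorname{span}\{s_0,g_0\}$.

The vector $g_0$ is not an eigenvector of $M$, since it is not parallel to $s_0$. So there is $v\in\Pi$ with $v\perp g_0$ and $Mv=g_0+\lambda v$, where $\lambda=v^TMv/\|v\|^2>0$. For large $T$ put:

$$x_{-1}=x_0-Ts_0,\qquad x_{-2}=x_{-1}-(1+\epsilon T)v$$

Take the values and gradients at these points from the quadratic $f_0+g_0^T(x-x_0)+\frac12(x-x_0)^TM(x-x_0)$. Then $\tilde y=y$ on both steps, and:

$$g_{-2}=-\lambda s_{-2},\qquad g_{-1}=(1+\epsilon T)g_0,\qquad y_{-1}=-\epsilon Tg_0$$

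Thus $s_{-2}$ is a steepest descent step.

The next direction $p_{-1}$ lies in $\Pi$, and the QN equation gives $y_{-2}^Tp_{-1}=-s_{-2}^Tg_{-1}=0$. Also $y_{-2}^Ts_0=s_{-2}^TMs_0=0$. Hence $p_{-1}$ and $s_0$ are parallel. Both are descent directions at $x_{-1}$, so they point the same way. Finally, $H_0y_{-1}=Ts_0$ gives $p_0=s_0/\epsilon$.

On the two new steps, $g_{k+1}^Ts_k/g_k^Ts_k$ equals $0$ and $1/(1+\epsilon T)$, and the decrease is at least $\frac12|g_k^Ts_k|$. So the strong Wolfe conditions hold for large $T$.

The bounds on $M$ give (26) among the indices $-2,-1,0$. For $i\in\{-2,-1\}$ and $j=0$, both sides of (26) grow like positive multiples of $T^2$. The triples with $j\ge0$, together with $(0,0,0)$, form a bounded set. For fixed $\epsilon$, replacing triple $0$ by any of them changes both sides by at most a fixed multiple of $T$. So (26) holds for all pairs, with $c$ halved, once $T$ is large. Fix such a $T$.

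*Step 5: Conclusion.* With $c$ as in (26), take $\mu=c\epsilon^2/2$ and $L=2/c$. Then $\kappa=4/(c\epsilon)^2$, and every large $\kappa$ is obtained. Other pairs $(\mu,L)$ with the same ratio follow by scaling $f$.

Apply Lemma 3 to the triples with indices $-2,\dots,K$ and to $(0,0,0)$. The interpolant has $f^*=0$, and $x_{-2},\dots,x_K$ is the beginning of a run of MMSR1 with strong Wolfe steps. After renumbering, (25) gives the theorem with $c_\kappa=f_0/f_{-2}$, which is independent of $K$. ∎

**Corollary 2:** Fix $n\ge4$ and the Wolfe constants. Let $t(\kappa)$ be the infimum of the numbers $t>0$ for which a bound $\Delta_k\le C_\kappa t^k\Delta_0$ holds for all runs under (i) and (ii) with condition number $\kappa$. Then $1-t(\kappa)=\Theta(\kappa^{-3/2})$ as $\kappa\to\infty$.

**Proof:** Combine Theorems 2 and 3 and let $K\to\infty$. For $n>4$, add $\frac\mu2\|\cdot\|^2$ in the remaining variables and start them at zero. ∎

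## DISCUSSION

The exponent $3/2$ comes from negative corrections $\phi_k$. In the orbit of Theorem 3, $a_k\asymp\epsilon$ while $\tilde a_k\asymp\epsilon^2$. The modified equation thus reports a curvature smaller than the secant curvature by a factor of order $\sqrt\kappa$, which is the extreme case of (19).

Suppose that $\phi_k$ is replaced by $\max\{\phi_k,0\}$, as Yuan and Wei [14] did for BFGS. Then $\tilde a_k$ is replaced by $\max\{a_k,\tilde a_k\}\le L$, and the proof of Lemma 2 gives $a_k\le2L\gamma_{k+1}^2$. Under (i) and (ii), the proof of Theorem 2 then gives the factor $1-\omega/\kappa$. By Theorem 3, no guarantee of this order holds for the original algorithm when $n\ge4$.

Theorem 3 concerns an unfavourable choice among the admissible steps, and a particular line search routine may do better. Its function also depends on $K$, and this is unavoidable. For a fixed $C^2$ function satisfying (i) and (ii), $\tilde a_k/a_k\to1$, so the loss of $\sqrt\kappa$ in (19) eventually disappears. The exponent $1/5$ in Theorem 1 is not claimed to be optimal.

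## CONCLUSION

For uniformly convex functions with Lipschitz gradient in four or more variables, the worst-case factor of MMSR1 with Wolfe steps is $1-\Theta(\kappa^{-3/2})$. The upper bound is explicit and holds in every dimension. Without uniform convexity, the unchanged algorithm still minimizes every convex function with Lipschitz gradient and a bounded level set, with error $O(k^{-1/5})$. The best exponent in this convex setting, and the sharp linear rate in dimensions two and three, are left open.
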